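# Automatic uniformity and small-gain theorems for strong input-to-state stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong input-to-state stability (sISS) is the version of ISS suited to strongly, but not exponentially, stable systems. We consider semilinear evolution equations with additive, essentially bounded, distributed or boundary inputs taking values in a reflexive space. If the nonlinearity splits in the sense of Brezis and Lieb, we prove that sISS is equivalent to the non-uniform limit property plus uniform global stability. If the state space is reflexive and the nonlinearity is completely continuous, these properties force a *uniform* ISS estimate on the states reachable from the origin. Neither the semigroup nor the input operator has to be compact.

We then show that the small-gain theorem for sISS is false in general, already for a cascade of polynomial differential equations in a Hilbert space. It is true if each subsystem is of one of three kinds: ISS; linear, or semilinear as above with a completely continuous nonlinearity, on a space that does not contain $c_0$; or with a Lipschitz flow and precompact reachable sets in the network. For linear systems on a separable space, the absence of $c_0$ is necessary and sufficient both for the uniform estimate and for the preservation of sISS in cascades driven by ISS systems.

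## I. Introduction

Two theorems account for much of the usefulness of input-to-state stability (ISS) [1] for ordinary differential equations. The superposition theorem of Sontag and Wang [2] derives ISS from stability and a property of individual trajectories, such as the limit property (LIM) or the asymptotic gain property (AG). The small-gain theorem [3], [4] derives ISS of a network from ISS of its components.

Mironchenko and Wirth [5] showed that in infinite dimensions the conditions of Sontag and Wang fall into inequivalent groups. They characterized ISS by a uniform limit property. They also introduced strong ISS (sISS), in which the decay of the transient may depend on the initial state, but not on the input. With UGS denoting uniform global stability,

$$
\mathrm{ISS}\ \Rightarrow\ \mathrm{sISS}\ \Rightarrow\ \mathrm{AG}\wedge\mathrm{UGS}\ \Leftrightarrow\ \mathrm{LIM}\wedge\mathrm{UGS}. \tag{1}
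$$

The last property is now called weak ISS.

The uniform theory has since acquired general small-gain theorems [6], [7] and converse Lyapunov theorems [8]. Less is known about sISS. Linear sISS systems were studied in [9]. Whether the second implication in (1) can be reversed was asked in [5]. Schmid [10] proved that it can for linear systems, gave a counterexample with a restricted set of inputs, and left the semilinear case open. Small-gain theorems hold for both neighbors of sISS in (1), see [6], but we know of none for sISS itself.

Three questions arise. For which nonlinear equations do the conditions of Sontag and Wang give sISS? Can disturbances create the arbitrarily slow transients that sISS allows? Does sISS survive interconnection?

For the first question, we show in Theorem 1 that *weak and strong ISS coincide for semilinear equations with additive inputs whose nonlinearity splits along weakly convergent sequences*. This covers wave equations on arbitrary domains in $\mathbb R^3$, up to and including cubic growth.

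The answer to the second question is negative for a large class of systems. By Theorem 2, *on a reflexive space, a weakly ISS equation of this form with a completely continuous nonlinearity is uniformly ISS on its reachable set*. The reason is geometric. If inputs could create arbitrarily slow transients, they could create them one after another, the slowest first, and these transients would add up. Since the state stays bounded, the state space would have to contain $c_0$.

The same mechanism bears on the third question. A small-gain argument restarts each subsystem at a later time. The state at that time depends on the input, so the sISS estimate no longer gives a decay that is uniform in the input. Example 1 shows that this obstruction is real. Theorem 3 removes it, *with no loss in the gains of the subsystems*, for finite and countable networks built from four classes of subsystems. Theorem 6 shows that the condition on $c_0$ is sharp.

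Section II fixes the terminology, and Section III states the main results. Sections IV–VI contain the proofs. Section VII gives two counterexamples, and Section VIII discusses the origin of the methods.

## II. Preliminaries

**Notation.** Banach spaces are real, and $\rightharpoonup$ denotes weak convergence. A space *contains $c_0$* if it has a subspace isomorphic to $c_0$. Reflexive spaces and $L^1$-spaces do not. We write $\|y\|_J$ for the essential supremum of $\|y(t)\|$ over $t\in J$, and $r_+:=\max\{r,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Inequalities between vectors are componentwise.

**Definition 1.** A *control system* $\Sigma=(X,\mathcal U,\phi)$ consists of Banach spaces $X$ and $U$, the input space $\mathcal U=L^\infty(\mathbb R_+,U)$, and a map $\phi:\mathbb R_+\times X\times\mathcal U\to X$ with these properties:

- $\phi(0,x,u)=x$, and $\phi(\cdot,x,u)$ is continuous;
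- $\phi(t,x,u)$ depends only on the restriction of $u$ to $[0,t]$;
- $\phi(t+s,x,u)=\phi(s,\phi(t,x,u),u(t+\cdot))$.

These are the forward complete systems of [5] with essentially bounded inputs. By causality, $\phi$ extends to locally essentially bounded inputs.

### A. Stability notions

We allow several input channels, $U=U^1\times\dots\times U^m$, with the maximum norm. Put $|u|_J:=(\|u^1\|_J,\dots,\|u^m\|_J)$ and $|u|:=|u|_{\mathbb R_+}$. A *gain* is a continuous nondecreasing map $\gamma:\mathbb R_+^m\to\mathbb R_+$ with $\gamma(0)=0$. By $\hat\gamma$ we denote a $\mathcal K_\infty$-function with $\gamma(r,\dots,r)\le\hat\gamma(r)$.

**Definition 2.** The system $\Sigma$ is

- *UGS* if $\|\phi(t,x,u)\|\le\sigma(\|x\|)+\gamma(|u|)$ for some $\sigma\in\mathcal K_\infty$ and some gain $\gamma$;
- *LIM* if $\inf_{t\ge0}\|\phi(t,x,u)\|\le\kappa(\|u\|)$ for some $\kappa\in\mathcal K_\infty$;
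- *AG* if $\limsup_{t\to\infty}\|\phi(t,x,u)\|\le\kappa(\|u\|)$ for some $\kappa\in\mathcal K_\infty$;
- *weakly ISS* if it is AG and UGS;
- *sISS with gain $\gamma$* if
$$
\|\phi(t,x,u)\|\le\beta(x,t)+\gamma(|u|), \tag{2}
$$
where $\beta(x,\cdot)$ is nonincreasing, tends to $0$, and is bounded by $\sigma(\|x\|)$ for some $\sigma\in\mathcal K_\infty$;
- *ISS with gain $\gamma$* if (2) holds with $\beta(x,t)=\beta_0(\|x\|,t)$ for some $\beta_0\in\mathcal{KL}$.

All inequalities are required for all $t,x,u$. The equivalence in (1) is [5, Remark 5]; see also [10, Theorem 3.1].

The flow is *Lipschitz on compact intervals* if $\phi(t,\cdot,u)$ is Lipschitz on bounded sets, uniformly for $t$ and $u$ in bounded sets.

The states reachable from the origin with inputs of size at most $R$ form the set

$$
\mathcal R_R:=\{\phi(\tau,0,u):\ \tau\ge0,\ \|u\|\le R\}.
$$

It is invariant under inputs of norm at most $R$. If $\Sigma$ is UGS, then $\mathcal R_R$ is bounded by $\hat\gamma(R)$, and $\phi(t,0,0)=0$.

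**Definition 3.** The system $\Sigma$ is *ISS on its reachable set* if there are $\beta\in\mathcal{KL}$ and $\kappa\in\mathcal K_\infty$ such that

$$
\|\phi(t,x,u)\|\le\beta(R,t)+\kappa(\|u\|)\qquad(t,R\ge0,\ x\in\mathcal R_R,\ u\in\mathcal U). \tag{3}
$$

Equivalently, $\|\phi(\tau+t,0,u)\|\le\beta(\|u\|_{[0,\tau]},t)+\kappa(\|u\|_{[\tau,\infty)})$. This is the input/output stability of [1] for the map $u\mapsto\phi(\cdot,0,u)$. The recovery time is bounded in terms of the amplitude of the past disturbance, whatever its shape and duration.

### B. Linear and semilinear systems

We call $\Sigma$ *linear* if $\phi(t,\cdot,\cdot)$ is linear for each $t$.

Throughout, *semilinear* means that $\phi$ is given by the mild solutions of $\dot x=Ax+f(x)+Bu$, that is,

$$
x(t)=T(t)x(0)+\Phi_tu+\int_0^tT(t-s)f(x(s))\,ds, \tag{4}
$$

under the following assumption.

**Assumption 1.** $A$ generates a $C_0$-semigroup $T$ on $X$. The map $f:X\to X$ is Lipschitz on bounded sets, and $f(0)=0$. The space $U$ is reflexive, and the possibly unbounded operator $B$ is $L^p$-admissible for some $p\in(1,\infty)$.

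Admissibility means that the input maps $\Phi_tu=\int_0^tT(t-s)Bu(s)\,ds$ are bounded from $L^p(0,t;U)$ to $X$. Then $t\mapsto\Phi_tu$ is continuous [11]. Every bounded $B$ is admissible.

We write $u^k\rightharpoonup u$ if $(u^k)$ is bounded in $\mathcal U$ and converges weakly to $u$ in every $L^p(0,t;U)$. These spaces are reflexive. Hence every sequence with $\|u^k\|\le a$ has such a subsequence, and its limit satisfies $\|u\|\le a$.

**Definition 4.** The nonlinearity $f$ *splits* if, whenever $y^k\rightharpoonup0$,

$$
f(y^k)\rightharpoonup0\qquad\text{and}\qquad \|f(x+y^k)-f(x)-f(y^k)\|\to0\quad\text{for all }x\in X.
$$

It is *completely continuous* if $x^k\rightharpoonup x$ implies $f(x^k)\to f(x)$. In that case it splits.

**Remark 1.** Two typical classes are the following.

(i) For a wave equation on an open set $\Omega\subset\mathbb R^3$, let $X=H_0^1(\Omega)\times L^2(\Omega)$ and $f(y,y_t)=(0,h(y))$. Suppose that $h\in C^1(\mathbb R)$, $h(0)=0$, and $|h'(r)|\le C(1+|r|^\nu)$ with $0\le\nu\le2$. Then $f$ splits, by the argument of Brezis and Lieb [12]. Indeed, a weakly null sequence in $H_0^1$ is bounded in $L^6$ and has a subsequence tending to zero almost everywhere. Moreover,

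$$
|h(a+b)-h(a)-h(b)|\le\varepsilon|b|^3+C_\varepsilon(|a|+|a|^3),
$$

so dominated convergence applies to the part exceeding $\varepsilon|b|^3$. If $\Omega$ is bounded and $\nu<2$, then $f$ is completely continuous by Rellich's theorem. No geometric condition on the damping is involved.

(ii) On $\ell^2(\mathbb N,\mathbb R^d)$, let $f(x)_j=h_j(x_j)$, where $h_j(0)=0$ and the $h_j$ are Lipschitz on bounded sets, uniformly in $j$. Then $f$ splits, again by dominated convergence.

### C. Networks

Let $I=\{1,\dots,n\}$ or $I=\mathbb N$, and let $\Sigma_i=(X_i,\mathcal U_i,\phi_i)$, $i\in I$, be control systems. Let $X$ be the product of the $X_i$ with the supremum norm. If $I=\mathbb N$, we keep only the sequences with $\|x_i\|\to0$.

The couplings are continuous maps $g_i:X\times U\to U_i$. We assume that the vector of channel norms of $g_i(x,u)$ is at most $G_i((\|x_j\|)_{j\in I},\|u\|)$. Here $G_i$ is continuous and nondecreasing, depends on finitely many of its variables, and vanishes at zero.

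A control system $\Sigma=(X,\mathcal U,\phi)$ is the *interconnection* of the $\Sigma_i$ if its trajectories satisfy

$$
x_i(t)=\phi_i(t,x_i(0),v_i),\qquad v_i(t)=g_i(x(t),u(t)).
$$

If $\Sigma_i$ has gain $\gamma_i$, the *gain operator* is given by $\Gamma_i(s,a):=\gamma_i(G_i(s,a))$.

**Definition 5.** The *small-gain condition* holds if there is $\psi\in\mathcal K_\infty$ with the following property. For all $a\ge0$ and all bounded $s,b\in\mathbb R_+^I$, the inequality $s\le\Gamma(s,a)+b$ implies

$$
\sup_is_i\le\psi\big(a+\sup_ib_i\big)
\quad\text{and, if } I=\mathbb N,\quad
\limsup_{i\to\infty}s_i\le\psi\big(a+\limsup_{i\to\infty}b_i\big).
$$

For finite networks with $\Gamma_i(s,a)=\sum_j\gamma_{ij}(s_j)+\kappa(a)$, this follows from the usual small-gain condition of [4]. It always holds for finite *cascades*, in which $G_i$ depends only on $s_1,\dots,s_{i-1}$ and $a$. For $I=\mathbb N$ it holds, for example, if $\Gamma_i(s,a)\le\theta\max_{|j-i|\le r}s_j+\kappa(a)$ with $\theta<1$ and $\kappa\in\mathcal K_\infty$.

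## III. Motivation and main results

Consider the transport equation $y_t+y_r=-y/(1+r)$ in $L^2(0,\infty)$ with boundary input $y(t,0)=u(t)$. Integration along characteristics shows that $T$ is strongly stable, $\|T(t)\|=1$, and $\|\Phi_tu\|\le\|u\|$. So the system is sISS and not ISS, and neither $T(t)$ nor $\Phi_t$ is compact for $t>0$. Nevertheless, $\|T(t)x\|\le R/\sqrt{1+t}$ for all $x\in\mathcal R_R$. Our results show that such uniformity follows from structure alone.

### A. Superposition and uniformity

**Theorem 1.** *Let $\Sigma$ be a semilinear system (4) satisfying Assumption 1, and let $f$ split. The following are equivalent:*

1. *$\Sigma$ is sISS.*
2. *$\Sigma$ is AG and UGS.*
3. *$\Sigma$ is LIM and UGS.*

UGS cannot be replaced by local stability here. The system in [5, Example 2] is of the form in Remark 1(ii), with $B=0$, and is locally stable and AG without being UGS.

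**Theorem 2.** *Let $\Sigma$ be LIM and UGS.*

1. *If $\Sigma$ is linear and $X$ does not contain $c_0$, then $\Sigma$ is ISS on its reachable set.*
2. *If $\Sigma$ is semilinear, $X$ is reflexive and $f$ is completely continuous, then $\Sigma$ is ISS on its reachable set.*
3. *If $\Sigma$ is semilinear, $X$ is reflexive and $f$ splits, then (3) holds for $u=0$.*

Theorem 1 is proved in Section IV and Theorem 2 in Section V.

### B. The small-gain theorem

**Theorem 3.** *Let $\Sigma$ be the interconnection of systems $\Sigma_i$, $i\in I$, which are sISS with gains $\gamma_i$ and a common bound $\sigma$. Assume the small-gain condition. Suppose that each $\Sigma_i$ satisfies at least one of the following:*

- *(a) $\Sigma_i$ is ISS with gain $\gamma_i$.*
- *(b) $\Sigma_i$ is linear, and $X_i$ does not contain $c_0$.*
- *(c) $\Sigma_i$ is semilinear with a completely continuous nonlinearity, and $X_i$ does not contain $c_0$.*
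- *(d) The flow of $\Sigma_i$ is Lipschitz on compact intervals, and for all $t,x,a$ the $i$-th components of the network states $\phi(t,x,u)$, $\|u\|\le a$, form a precompact set.*

*Then $\Sigma$ is sISS.*

The couplings may be nonlinear and non-compact, and may depend nonlinearly on the external input. For finitely many scalar disturbances we obtain a statement with no restriction on the state spaces.

**Corollary 4.** *Consider the network*

$$
\dot x_i=A_ix_i+f_i(x_1,\dots,x_n,u),\qquad i=1,\dots,n,\quad u(t)\in\mathbb R^m.
$$

*Let $A_i$ generate a $C_0$-semigroup on a Banach space $X_i$. Let $f_i$ be continuous, and Lipschitz in $x$ on bounded sets uniformly for bounded $u$. Suppose that each subsystem, with $u$ and the other states as inputs, is sISS and that the small-gain condition holds. Then the network is sISS.*

The proofs rest on one property. For a sequence of functions $y^k:\mathbb R_+\to X$, put

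$$
\Lambda(y^k):=\limsup_{j\to\infty}\ \liminf_{k\to\infty}\ \|y^k\|_{[j,j+1]},\qquad j\in\mathbb N.
$$

Passing to a subsequence cannot decrease $\Lambda$. We may therefore do so freely when proving upper bounds.

**Definition 6.** The system $\Sigma$ *forgets transients with gain $\gamma$* if

$$
\Lambda\big(\phi(\cdot,x,u^k)\big)\le\gamma(a) \tag{5}
$$

for every $x\in X$, $\tau\in\mathbb N$, $a\in\mathbb R_+^m$, and every bounded sequence $(u^k)\subset\mathcal U$ with $|u^k|_{[\tau,\infty)}\le a$.

The proof of Theorem 3 also admits any sISS subsystem that forgets transients with its gain $\gamma_i$. Conversely, forgetting is necessary.

**Proposition 5.** *For an sISS system $\Sigma$ with input $v$, the following are equivalent:*

1. *$\Sigma$ forgets transients with some gain.*
2. *Every cascade in which an ISS system drives $\Sigma$ is sISS.*
3. *The cascade of $\Sigma$ with the scalar system $\dot z=-z$, coupled by $v=zu_1+u_2$, is sISS with respect to $(u_1,u_2)$.*

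Theorem 3, Corollary 4 and Proposition 5 are proved in Section VI. Together with Example 2, they identify the admissible state spaces.

**Theorem 6.** *For a separable Banach space $X$, the following are equivalent:*

1. *$X$ does not contain $c_0$.*
2. *Every linear sISS system on $X$ is ISS on its reachable set.*
3. *Every cascade in which an ISS system drives a linear sISS system on $X$ is sISS.*

*Proof.* Theorems 2 and 3 show that 1 implies 2 and 3. Suppose that $X$ contains $c_0$. By Sobczyk's theorem [14], a copy of $c_0$ in a separable space is complemented. So $X$ is isomorphic to $c_0\times Y$ for some Banach space $Y$. Take the system of Example 2 on $c_0$ and $\dot y=-y$ on $Y$. This linear system is sISS, violates (3), and does not forget transients. Hence 2 fails, and 3 fails by Proposition 5. ∎

## IV. Characterizations of strong ISS

We first turn bounds on sequences into uniform estimates. The layering of input amplitudes and the use of UGS follow [5, Proposition 13 and Lemma 7].

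**Lemma 1.** *Let $\Sigma$ be UGS, let $\kappa\in\mathcal K_\infty$, and put $\tilde\kappa(r):=\sigma(2\kappa(2r))+\hat\gamma(r)$. Let $S\subset X$ be bounded, and suppose that*

$$
\Lambda\big(\phi(\cdot,x^k,u^k)\big)\le\kappa(a)\qquad\text{whenever } a>0,\ x^k\in S,\ \|u^k\|\le a. \tag{6}
$$

*Then*

$$
b_S(t):=\sup\big\{\big(\|\phi(s,x,u)\|-\tilde\kappa(\|u\|)\big)_+:\ s\ge t,\ x\in S,\ u\in\mathcal U\big\}\to0\quad(t\to\infty).
$$

*If (6) holds with the same $\kappa$ for all singletons, then $\Sigma$ is sISS. If it holds with the same $\kappa$ for all $\mathcal R_R$, then $\Sigma$ is ISS on its reachable set.*

*Proof.* Fix $\varepsilon>0$. For each $a>0$ there is a time $\tau(a)$ by which every trajectory from $S$ with $\|u\|\le a$ has visited the closed ball of radius $\kappa(a)+\varepsilon/2$. Otherwise there would be trajectories staying outside this ball on $[0,k]$ for $k=1,2,\dots$, contrary to (6).

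Choose $a_0>0$ with $\kappa(a_0)\le\varepsilon/2$, and put $a_l:=2^la_0$. Choose $L$ with $\kappa(a_L)\ge\sup_{x\in S}\|x\|$, and let $\tau:=\max_{l\le L}\tau(a_l)$. We claim that for each $x\in S$ and each $u$ there is $t_0\le\tau$ with

$$
\|\phi(t_0,x,u)\|\le\kappa(2\|u\|)+\varepsilon.
$$

If $\|u\|>a_L$, take $t_0=0$. Otherwise use the least $l$ with $\|u\|\le a_l$, for which $\kappa(a_l)\le\kappa(2\|u\|)+\varepsilon/2$.

Restarting at $t_0$ and using UGS, we get $\|\phi(s,x,u)\|\le\sigma(2\varepsilon)+\tilde\kappa(\|u\|)$ for $s\ge\tau$. Thus $b_S(t)\to0$.

UGS also gives $b_S\le\sup_{x\in S}\sigma(\|x\|)$. So $\beta(x,t):=b_{\{x\}}(t)$ satisfies the requirements of (2). The function $(R,t)\mapsto b_{\mathcal R_R}(t)$ is nondecreasing in $R$, decreases to zero in $t$, and is at most $\sigma(\hat\gamma(R))$. It therefore has a $\mathcal{KL}$ majorant. ∎

The next lemma separates a trajectory into its weak limit and a weakly null remainder.

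**Lemma 2.** *Let $\Sigma$ be semilinear and UGS, and let $f$ split. Let $x^k\rightharpoonup x$ and $u^k\rightharpoonup u$, and put $y^k(t):=\phi(t,x^k-x,u^k-u)$. Then $y^k(t)\rightharpoonup0$ for each $t$, and*

$$
\phi(t,x^k,u^k)-\phi(t,x,u)-y^k(t)\to0. \tag{7}
$$

*If $f$ is completely continuous, then also*

$$
y^k(t)-T(t)(x^k-x)-\Phi_t(u^k-u)\to0. \tag{8}
$$

*Both limits hold in norm, uniformly on compact time intervals.*

*Proof.* Fix an interval $[0,h]$. By UGS, all trajectories involved lie in one ball. Let $P$ be the radial retraction onto this ball. Then $\tilde f:=f\circ P$ is bounded and globally Lipschitz. Since $P$ multiplies each vector by a scalar in $(0,1]$, the map $\tilde f$ sends weakly null sequences to weakly null sequences.

Put $\ell^k(t):=T(t)(x^k-x)+\Phi_t(u^k-u)$. Then $\ell^k(t)\rightharpoonup0$ for each $t$. The Picard iterates

$$
y^{k,0}=\ell^k,\qquad y^{k,n+1}(t)=\ell^k(t)+\int_0^tT(t-s)\tilde f(y^{k,n}(s))\,ds
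$$

converge to $y^k$ as $n\to\infty$, uniformly in $k$ and in $t\le h$. By induction and dominated convergence, $y^{k,n}(t)\rightharpoonup0$ as $k\to\infty$ for each $n$ and $t$. Hence $y^k(t)\rightharpoonup0$.

Let $z:=\phi(\cdot,x,u)$, and let $e^k$ be the left-hand side of (7). The functions $r^k:=f(z+y^k)-f(z)-f(y^k)$ are uniformly bounded. They tend to zero pointwise because $f$ splits. By (4),

$$
e^k(t)=\int_0^tT(t-s)\big[f(z+y^k+e^k)-f(z+y^k)+r^k\big](s)\,ds.
$$

Gronwall's inequality gives $\|e^k\|_{[0,h]}\le C\int_0^h\|r^k(s)\|\,ds\to0$.

Finally, the left-hand side of (8) equals $\int_0^tT(t-s)f(y^k(s))\,ds$. If $f$ is completely continuous, then $f(y^k(s))\to0$ for each $s$, and dominated convergence applies. ∎

*Proof of Theorem 1.* By (1), only 2 ⇒ 3 ⇒ 1 is at issue, and 2 and 3 are equivalent. So assume 2, and let $\kappa_0$ be an asymptotic gain. Fix $x$ and inputs with $\|u^k\|\le a$. Pass to a subsequence with $u^k\rightharpoonup u$. By (7) and UGS,

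$$
\limsup_{k\to\infty}\|\phi(\cdot,x,u^k)\|_{[j,j+1]}\le\|\phi(\cdot,x,u)\|_{[j,j+1]}+\hat\gamma(2a).
$$

Letting $j\to\infty$, we obtain (6) for $S=\{x\}$ with $\kappa(a)=\kappa_0(a)+\hat\gamma(2a)$. Lemma 1 gives sISS. ∎

## V. Uniformity on the reachable set

We use the following theorem of Bessaga and Pełczyński [13]; see also [14, Section 2.4].

> If $X$ does not contain $c_0$, and the sums $\sum_{n\in F}y_n$ over all finite sets $F\subset\mathbb N$ are uniformly bounded, then $\sum_ny_n$ converges. In particular, $y_n\to0$.

The next lemma is the central step of the paper.

**Lemma 3.** *Let $\Sigma$ be weakly ISS, let $X$ not contain $c_0$, and let $R\ge0$.*

1. *If $\Sigma$ is linear, then $\sup_{x\in\mathcal R_R}\|\phi(t,x,0)\|\to0$ as $t\to\infty$.*
2. *Let $\Sigma$ be semilinear, and let $f$ split. If $x^k\in\mathcal R_R$ and $x^k\rightharpoonup x$, then*
$$
\lim_{t\to\infty}\ \limsup_{k\to\infty}\|\phi(t,x^k-x,0)\|=0.
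$$

*Proof.* Suppose that the assertion fails. Then there are $\eta>0$ and an unbounded set $E$ of times at which the quantity in question exceeds $\eta$.

We construct vectors $y_1,y_2,\dots$ with $\|y_n\|>\eta$, and states $z_F\in\mathcal R_R$ indexed by the finite sets $F\subset\mathbb N$, such that

$$
\Big\|z_F-\sum_{n\in F}y_n\Big\|\le1-2^{-N}\qquad\text{for all }F\subset\{1,\dots,N\}. \tag{9}
$$

All finite subsums of $\sum y_n$ are then bounded by $\hat\gamma(R)+1$. This contradicts the theorem just quoted.

For $N=0$, take $z_\emptyset=0$. Suppose that step $N-1$ is complete, and let $F$ range over the subsets of $\{1,\dots,N-1\}$. A trajectory can wait at the origin, so the finitely many states $z_F$ are reachable at a common time $h$:

$$
z_F=\phi(h,0,u_F),\qquad\|u_F\|\le R.
$$

For $t\ge h$, let $u_F^t$ be the input that vanishes on $[0,t-h)$ and then follows $u_F$.

*Case 1.* Choose $t\in E$ with $t\ge h$, and $x\in\mathcal R_R$ with $\|\phi(t,x,0)\|>\eta$. Put

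$$
y_N:=\phi(t,x,0),\qquad z_{F\cup\{N\}}:=\phi(t,x,u_F^t)\in\mathcal R_R.
$$

By linearity, $z_{F\cup\{N\}}=y_N+z_F$, and (9) follows.

*Case 2.* By AG, $\phi(s,x,0)\to0$ as $s\to\infty$. The flow is continuous in the initial state, by UGS and Gronwall's inequality. Hence

$$
\phi(t,x,u_F^t)=\phi\big(h,\phi(t-h,x,0),u_F\big)\to z_F\qquad(t\to\infty).
$$

Fix $t\in E$, $t\ge h$, so large that $\|\phi(t,x,u_F^t)-z_F\|\le2^{-N-1}$ for all $F$. For this $t$, (7) gives

$$
\phi(t,x^k,u_F^t)-\phi(t,x,u_F^t)-\phi(t,x^k-x,0)\to0\qquad(k\to\infty).
$$

Choose $k$ such that these differences have norm at most $2^{-N-1}$ for all $F$, and such that $\|\phi(t,x^k-x,0)\|>\eta$. Put

$$
y_N:=\phi(t,x^k-x,0),\qquad z_{F\cup\{N\}}:=\phi(t,x^k,u_F^t)\in\mathcal R_R.
$$

Then $\|z_{F\cup\{N\}}-z_F-y_N\|\le2^{-N}$, which gives (9). ∎

For completely continuous $f$, the remainder evolves linearly in the limit. This allows us to add inputs without changing the gain.

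**Lemma 4.** *Let $\Sigma$ be semilinear and sISS with gain $\gamma$. Let $f$ be completely continuous, and let $X$ not contain $c_0$. Suppose that $w^k\in\mathcal R_R$, $w^k\rightharpoonup w$, and*

$$
\|(x^k-x)-(w^k-w)\|\to0.
$$

*Then $\Lambda(\phi(\cdot,x^k,u^k))\le\gamma(a)$ whenever $|u^k|\le a$.*

*Proof.* By Lemma 3 and (8),

$$
d(t):=\limsup_{k\to\infty}\|T(t)(x^k-x)\|=\limsup_{k\to\infty}\|\phi(t,w^k-w,0)\|\to0\qquad(t\to\infty).
$$

Note that $x^k\rightharpoonup x$, and pass to a subsequence with $u^k\rightharpoonup u$. Apply (7) and (8) to the sequences $(x^k,u^k)$ and $(x,u^k)$, and subtract. This gives

$$
\phi(t,x^k,u^k)-\phi(t,x,u^k)-T(t)(x^k-x)\to0
$$

uniformly on compact intervals. With $M:=\sup_{s\le1}\|T(s)\|$, estimate (2) yields

$$
\limsup_{k\to\infty}\|\phi(\cdot,x^k,u^k)\|_{[j,j+1]}\le\beta(x,j)+\gamma(a)+Md(j).
$$

Let $j\to\infty$. ∎

*Proof of Theorem 2.* By (1), $\Sigma$ is weakly ISS. Put

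$$
b(R,t):=\sup\{\|\phi(s,x,0)\|:\ s\ge t,\ x\in\mathcal R_R\}\le\sigma(\hat\gamma(R)).
$$

If $b(R,t)\to0$ as $t\to\infty$ for every $R$, then $b$ has a $\mathcal{KL}$ majorant.

*Part 1.* Lemma 3 gives $b(R,t)\to0$. By linearity, $\|\phi(t,x,u)\|\le b(R,t)+\hat\gamma(\|u\|)$ for $x\in\mathcal R_R$.

*Part 2.* By Theorem 1, $\Sigma$ is sISS with some gain $\gamma$. The reflexive space $X$ does not contain $c_0$, and every sequence $(x^k)$ in $\mathcal R_R$ has a weakly convergent subsequence. Lemma 4 with $w^k=x^k$ gives (6) for $S=\mathcal R_R$ and $\kappa=\hat\gamma$. Now apply Lemma 1.

*Part 3.* Suppose that $b(R,t)\not\to0$. By UGS, there are $\varepsilon>0$ and $x^k\in\mathcal R_R$ with $\|\phi(t,x^k,0)\|\ge\varepsilon$ for $t\le k$. We may assume $x^k\rightharpoonup x$. Then (7) gives, for every $t$,

$$
\varepsilon\le\|\phi(t,x,0)\|+\limsup_{k\to\infty}\|\phi(t,x^k-x,0)\|.
$$

The right-hand side tends to zero by AG and Lemma 3, a contradiction. ∎

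## VI. Interconnections

### A. Systems that forget transients

**Lemma 5.** *Let $\Sigma$ be sISS with gain $\gamma$.*

1. *If $\Sigma$ is of type (a), (b) or (c) of Theorem 3, it forgets transients with gain $\gamma$.*
2. *If its flow is Lipschitz on compact intervals, then (5) holds for each sequence as in Definition 6 for which the states $\phi(\tau,x,u^k)$ form a precompact set.*

*Proof.* Let $\|u^k\|\le R$. Put $x^k:=\phi(\tau,x,u^k)$ and $v^k:=u^k(\tau+\cdot)$, so that $|v^k|\le a$. Since $\tau$ is an integer, it suffices to show that $\Lambda(\phi(\cdot,x^k,v^k))\le\gamma(a)$.

For type (a), this follows from the ISS estimate, because $(x^k)$ is bounded.

For type (b), write $x^k=\bar x+w^k$ with $\bar x:=\phi(\tau,x,0)$ and $w^k\in\mathcal R_R$. Then

$$
\|\phi(t,x^k,v^k)\|\le\beta(\bar x,t)+\gamma(a)+\|\phi(t,w^k,0)\|,
$$

and Lemma 3 applies.

For type (c), pass to a subsequence with $u^k\rightharpoonup u$. Put $\bar x:=\phi(\tau,x,u)$ and $w^k:=\phi(\tau,0,u^k-u)\in\mathcal R_{2R}$. By Lemma 2, $w^k\rightharpoonup0$ and $x^k-\bar x-w^k\to0$. Lemma 4 gives the claim.

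For part 2, pass to a subsequence with $x^k\to\bar x$. Then $\phi(t,x^k,v^k)-\phi(t,\bar x,v^k)\to0$ uniformly on compact intervals. Apply (2) at $\bar x$. ∎

### B. Proof of Theorem 3

**Step 1: UGS.** Fix $x,u,t$, and let $s_i$ be the supremum over $[0,t]$ of the norm of the $i$-th component of $\phi(\cdot,x,u)$. The vector $s$ is bounded, because the trajectory is continuous in $X$. By causality and (2),

$$
s_i\le\Gamma_i(s,\|u\|)+\sigma(\|x_i\|). \tag{10}
$$

The small-gain condition gives $\|\phi(t,x,u)\|\le\psi(\|u\|+\sigma(\|x\|))$. So $\Sigma$ is UGS.

**Step 2: individual components.** Fix $x$ and inputs with $\|u^k\|\le a$. Put $y^k:=\phi(\cdot,x,u^k)$ and $v_i^k:=g_i(y^k(\cdot),u^k(\cdot))$. By a diagonal argument, we may assume that all the limits

$$
p_{i,j}:=\lim_{k\to\infty}\|y_i^k\|_{[j,j+1]}
$$

exist. The numbers $s_i:=\limsup_{j\to\infty}p_{i,j}$ form a bounded vector $s$.

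Fix $i$ and $\varepsilon>0$, and put $a_i:=G_i(s+\varepsilon\mathbf 1,a)$, where $\mathbf 1$ is the vector of ones. Choose $\tau\in\mathbb N$ such that $p_{l,j}<s_l+\varepsilon$ for all $j\ge\tau$ and for the finitely many $l$ on which $G_i$ depends. For each $H>\tau$, we then have $|v_i^k|_{[\tau,H)}\le a_i$ for all large $k$. So there are $H_k\to\infty$ with $H_k\ge\tau$ and $|v_i^k|_{[\tau,H_k)}\le a_i$.

Let $\tilde v^k$ equal $v_i^k$ on $[0,H_k)$ and zero afterwards. This sequence is bounded by Step 1, and $|\tilde v^k|_{[\tau,\infty)}\le a_i$. By causality, $\phi_i(t,x_i,\tilde v^k)=y_i^k(t)$ for $t\le H_k$. In case (d), the states $y_i^k(\tau)$ form a precompact set. In all four cases, Lemma 5 therefore gives

$$
s_i=\Lambda\big(\phi_i(\cdot,x_i,\tilde v^k)\big)\le\gamma_i(a_i).
$$

This is the only use of (a)–(d). Letting $\varepsilon\to0$, we obtain $s\le\Gamma(s,a)$. Hence $s_i\le\psi(a)$ for all $i$.

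**Step 3: the whole network.** If $I$ is finite, Step 2 gives $\Lambda(y^k)\le\psi(a)$.

Let $I=\mathbb N$, and put $S_i:=\sup_k\|y_i^k\|_{\mathbb R_+}$. This vector is bounded, and (10) gives $S_i\le\Gamma_i(S,a)+\sigma(\|x_i\|)$. Since $\|x_i\|\to0$, the small-gain condition yields $\limsup_iS_i\le\psi(a)$. Given $\varepsilon>0$, choose $n$ with $S_i\le\psi(a)+\varepsilon$ for all $i>n$. Then

$$
\limsup_{k\to\infty}\|y^k\|_{[j,j+1]}\le\max\{p_{1,j},\dots,p_{n,j},\ \psi(a)+\varepsilon\}.
$$

Again $\Lambda(y^k)\le\psi(a)$. In both cases, Lemma 1 shows that $\Sigma$ is sISS. ∎

### C. Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Write the network as $\dot x=Ax+F(x,u)$. Mild solutions exist locally, are unique, and can be continued while they stay bounded. Step 1 above bounds them on their intervals of existence, so they are global. The flows of the subsystems are Lipschitz on compact intervals, by UGS and Gronwall's inequality. It remains to verify the compactness in (d).

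Fix $x$, $a$ and an interval $[0,h]$. As in Lemma 2, use a radial retraction to make $F$ bounded and globally Lipschitz in $x$ for $\|u\|\le a$, without changing the trajectories from $x$. The Picard iterates starting from $T(\cdot)x$ then converge uniformly in $t\le h$ and $\|u\|\le a$.

The initial iterate has compact range. Suppose that the $n$-th iterates for all such inputs take values in one compact set $C$. Then

$$
K:=\{T(s)F(y,w):\ s\le h,\ y\in C,\ w\in\mathbb R^m,\ \|w\|\le a\}
$$

is compact. The next iterates take values in $T([0,h])x+[0,h]\cdot\overline{\mathrm{co}}\,K$, which is compact as well. By induction and uniform convergence, the set of values of the trajectories is totally bounded. ∎

*Proof of Proposition 5.* For 1 ⇒ 2, take the maximum of the sISS gain and the gain in Definition 6. The proof of Theorem 3 applies, since cascades satisfy the small-gain condition. Statement 3 is a special case of 2.

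For 3 ⇒ 1, let the cascade satisfy an sISS estimate with transient $\tilde\beta$ and gain $\kappa(\|(u_1,u_2)\|)$, where $\kappa\in\mathcal K_\infty$. Let $R>0$, $\|v^k\|\le R$ and $|v^k|_{[\tau,\infty)}\le a$. Take $a'>\max_la_l$, and put

$$
z(0):=\frac{Re^\tau}{a'},\qquad u_1^k:=\frac{v^k}{z(\cdot)}\,1_{[0,\tau)},\qquad u_2^k:=v^k1_{[\tau,\infty)}.
$$

Both inputs are bounded by $a'$, and $zu_1^k+u_2^k=v^k$. Thus

$$
\|\phi(t,x,v^k)\|\le\tilde\beta((z(0),x),t)+\kappa(a').
$$

Let $t\to\infty$ and then $a'\downarrow\max_la_l$. This gives (5) with the gain $a\mapsto\kappa(\max_la_l)$. ∎

### D. Convergence rates in Hilbert spaces

For linear systems in Hilbert spaces, the parallelogram law makes the argument quantitative. Write $T(t)x:=\phi(t,x,0)$ and $\Phi_tv:=\phi(t,0,v)$.

**Proposition 7.** *Let $\Sigma$ be a linear system on a Hilbert space, with $\|T(t)\|\le M$ and $\|\Phi_tv\|\le G\|v\|$ for all $t$ and $v$. Let $L\ge0$ satisfy $q:=GL<1$. There are $\delta,C>0$, depending only on $q$ and $M$, with the following property. If $x(t)=\phi(t,x_0,v)$ and $\|v(t)\|\le L\|x(t)\|+d$ almost everywhere, with $d\ge0$, then*

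$$
\|x(t)\|\le C\sup_{0\le s\le t}\Big(\frac st\Big)^{\delta}\|T(s)x_0\|+\frac{Gd}{1-q}\qquad(t>0).
$$

In particular, logarithmic decay of $T(t)x_0$, and polynomial decay of order at most $\delta$, survive every such nonlinear feedback.

*Proof.* Let $n\in\mathbb N$, and let $w$ be supported in $[0,t/n)$. Put $y_l:=\Phi_{lt/n}w$ for $l=1,\dots,n$. Each sum $\sum_l\pm y_l$ is reached from zero by an input made of disjoint shifts of $\pm w$, so its norm is at most $G\|w\|$. Averaging over the signs gives $\sum_l\|y_l\|^2\le G^2\|w\|^2$. Since $\Phi_tw=T(t-lt/n)y_l$ for every $l$,

$$
\|\Phi_tw\|\le MG\|w\|/\sqrt n. \tag{11}
$$

Choose an integer $N\ge2$ large, and then $\delta\in(0,1/2)$ small, so that

$$
\theta:=qN^\delta\Big(1+M\sum_{l\ge1}N^{-l(1/2-\delta)}\Big)<1.
$$

Put $c:=Gd/(1-q)$ and $W(t):=\sup_{s\le t}s^\delta(\|x(s)\|-c)_+$. By radial projection, write $v=v'+v''$ with

$$
\|v''\|\le Lc+d,\qquad\|v'(s)\|\le L(\|x(s)\|-c)_+.
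$$

Then $\|\Phi_tv''\|\le c$. On $[tN^{-l-1},tN^{-l})$ we have $\|v'(s)\|\le LW(t)t^{-\delta}N^{(l+1)\delta}$. Sum over these intervals, using the bound $G$ for $l=0$ and (11) with $n=N^l$ for $l\ge1$. The remainder near $s=0$ tends to zero by (11). We obtain $\|\Phi_tv'\|\le\theta W(t)t^{-\delta}$, and hence

$$
t^\delta(\|x(t)\|-c)_+\le t^\delta\|T(t)x_0\|+\theta W(t).
$$

Taking suprema proves the claim with $C=1/(1-\theta)$. ∎

## VII. Counterexamples

We write $e_j$ for the unit vectors of $\ell^2$.

**Example 1** (a cascade of an ISS and an sISS system that is not sISS). Let $D:=\operatorname{diag}(1/j)$ on $\ell^2$. Consider

$$
\mathcal S^1:\ \begin{cases}\dot z=-z,\\ \dot w=-w+u,\end{cases}
\qquad
\mathcal S^2:\ \begin{cases}\dot y=-y+v,\\ \dot\xi=-D\xi+\|y\|^2(y-\xi),\end{cases}
\qquad v=zw,
$$

where $z\in\mathbb R$ and $u,v,w,y,\xi\in\ell^2$. The system $\mathcal S^1$ is linear and ISS.

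*The system $\mathcal S^2$ is sISS.* With $E(t,s):=\exp(-\int_s^t\|y\|^2)$, we have

$$
\xi(t)=E(t,0)e^{-tD}\xi(0)+\int_0^tE(t,s)\|y(s)\|^2e^{-(t-s)D}y(s)\,ds. \tag{12}
$$

The weight $E(t,s)\|y(s)\|^2$ has integral $1-E(t,0)\le1$ over $[0,t]$. Moreover, $\|y(s)-e^{-s}y(0)\|\le\|v\|$. Therefore

$$
\|\xi(t)\|\le\|e^{-tD}\xi(0)\|+\max_{s\le t}e^{-s}\|e^{-(t-s)D}y(0)\|+\|v\|.
$$

The contraction semigroup $e^{-tD}$ is strongly stable, so the first two terms tend to zero.

*Inputs create arbitrarily slow transients.* Let $0\le\nu\le1$ be positive on $(0,1)$, with $\int_0^\infty\nu\le1$. Apply $v=\nu e_j$ from the zero state. Then $y=\eta e_j$, where $\eta$ does not depend on $j$, $0\le\eta\le1$, and $\int_0^\infty\eta\le1$. By (12),

$$
\|\xi(t)\|\ge c_\nu e^{-t/j}\quad(t\ge1),\qquad c_\nu:=e^{-1}\int_0^1\eta^3>0. \tag{13}
$$

The choice $\nu=1_{[0,1)}$ shows that $\mathcal S^2$ violates (3), even for zero input.

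*The cascade is not sISS.* Given $a>0$, start with $z(0)=1/a$ and all other components zero, and apply $u\equiv ae_j$. Then $v=\nu e_j$ with $\nu(t)=e^{-t}(1-e^{-t})$. The initial state does not depend on $j$. If the cascade were sISS with gain $\gamma$, letting $j\to\infty$ and then $t\to\infty$ in (13) would give $\gamma(a)\ge c_\nu$ for all $a>0$. This is impossible.

The cascade is UGS. It is also AG: we have $v(t)\to0$, and restarting the sISS estimate at large times gives $(y(t),\xi(t))\to0$. Thus a polynomial semilinear system with additive input in a Hilbert space can be weakly ISS without being sISS. In particular, the hypotheses on $f$ cannot be dropped from Theorems 1–3. ∎

**Example 2** (a linear sISS system on $c_0$ that does not forget transients). Let $X=c_0(\mathbb N\times\mathbb N)$ and $U=\ell^2$. Consider

$$
\dot\xi_{j,m}=j(\xi_{j,m-1}-\xi_{j,m})+1_{\{m\le j\}}v_j,\qquad j,m\ge1,\quad\xi_{j,0}:=0.
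$$

Row $j$ is a discretization, with mesh $1/j$, of transport at unit speed. The input operator is bounded. With $\pi_l(\lambda):=e^{-\lambda}\lambda^l/l!$, the semigroup is

$$
(T(t)\xi)_{j,m}=\sum_{l=0}^{m-1}\pi_l(jt)\,\xi_{j,m-l}.
$$

It is contractive. It is strongly continuous and strongly stable, because finitely supported vectors are dense and $\sup_l\pi_l(\lambda)\to0$ as $\lambda\to\infty$. The response from the zero state is

$$
\xi_{j,m}(t)=\int_0^tv_j(s)\sum_{l=(m-j)_+}^{m-1}\pi_l(j(t-s))\,ds.
$$

The sum has at most $j$ terms, and $\int_0^\infty\pi_l(jr)\,dr=1/j$. Hence $\|\phi(t,\xi,v)\|\le\|T(t)\xi\|+\|v\|$, and the system is sISS.

Now apply $v^j:=e_j1_{[0,1)}$. Fix an integer $t\ge1$ and take $m=jt$. The sum above is the probability that a Poisson variable of mean $j(t-s)$ lies in $[j(t-1),jt-1]$. For $s\in(0,1)$, it tends to $1$ as $j\to\infty$, by Chebyshev's inequality. Therefore

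$$
\liminf_{j\to\infty}\|\phi(t,0,v^j)\|\ge1\qquad(t=1,2,\dots).
$$

All these inputs have norm $1$ and vanish after time $1$. So (3) fails, and (5) fails for $a=0$ and every gain. ∎

## VIII. Conclusion and relation to previous results

Theorem 1 and Example 1 address the question from [5] whether weak ISS implies strong ISS, in the semilinear case left open in [10]. The implication is false in general. It is true under Assumption 1 when the nonlinearity splits. For completely continuous nonlinearities on reflexive spaces, Theorem 2 gives in addition a uniform estimate on all states that disturbances can produce from the origin.

Theorem 3 supplies a small-gain theorem at the level of (1) that lies between the two levels treated in [6]. Its first step, and the device of applying the small-gain condition to a vector of upper limits, come from [3], [4], [6]. The first inequality in Definition 5 is a form of the monotone bounded invertibility property of [7]. What is new here is the use of upper limits along sequences of trajectories, and the proof that these obey the original gains.

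Several other ingredients are classical. Lemma 2 is an abstract form of the splitting in [12] and of the linearization of subcritical waves along weakly convergent sequences [15]. The compactness argument for Corollary 4 is of the kind used by Ball, Marsden and Slemrod [16]. The space $c_0$ is a known exception in Baillon's theorem on maximal regularity [17] and in its extensions to input maps [18], [19]. Those results concern the regularity of linear input maps on finite time intervals. Lemma 3 applies the same geometric fact to the long-time behavior of nonlinear systems.

Two questions are left open. We have not proved the full estimate (3), or Theorem 3(c), for nonlinearities that split without being completely continuous. We also have no counterpart of the rates in Proposition 7 for nonlinear subsystems.
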